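\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1. #2}\ }
\DeclareMathOperator{\sgn}{sign}

\title{On the Minimax Convergence Rate of Subsampling\\ from an Unknown Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Diversity Subsampling (g-DS) algorithm uses an estimated data density to select $n$ out of $N$ points that should resemble an i.i.d.\ sample from a target distribution. \citet{shang} derived its convergence rate under an idealized model of the estimation error and left the case of Gaussian mixture models open. We find the best rate that any subsampling method can achieve when the data follow an unknown Gaussian location mixture in $\mathbb{R}^q$ with $k\ge2$ components and bounded means. If $N$ is polynomial in $q$, the minimax total variation error has exact order $\min\{1,\sqrt{nq/N}\}$, and a version of g-DS attains it. Subsampling is then as hard as density estimation. In low dimension it is far easier. For fixed $n$ and $q=(\log N)^\gamma$, the minimax error is $N^{-\gamma/(2\gamma-2)+o(1)}$ when $\gamma>1$, and it is smaller than every power of $1/N$ when $\gamma\le1$. We also find the rate in high dimension for a growing or infinite number of components.
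\end{abstract}

\section{Introduction}

When only a small part of a large data set can be labeled or analyzed, one often wants that part to follow a distribution of one's own choosing. Let $X_1,\dots,X_N\in\mathbb{R}^q$ be i.i.d.\ with an unknown probability density function (p.d.f.) $f$, and let $g$ be a known target p.d.f. The goal is to select $n$ of the points so that their joint law is close to $g^{\otimes n}$. The generalized Diversity Subsampling (g-DS) algorithm of \citet{sam} has two main steps:
\begin{enumerate}
\item Compute an estimate $\hat f$ of $f$, for example by fitting a Gaussian mixture.
\item Draw $n$ points without replacement, using the weights $g(X_i)/\hat f(X_i)$.
\end{enumerate}
The basic question is how much accuracy is lost because $f$ has to be estimated. \citet{shang} studies it for fixed $n$ and $q$, assuming that the errors of $\hat f$ at the data points are independent Gaussian variables with bias $O(N^{-r_1})$ and variance $O(N^{-2r_2})$. The resulting rate is $N^{-\min\{r_1,2r_2,1\}}$. That paper notes that Gaussian mixture fits do not satisfy its assumption and asks what happens for them. A further question is whether the loss is caused by the two steps above or is unavoidable.

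The problem is well understood when $f$ is known. Step 2 is then sampling importance resampling, whose error is $O(1/N)$ \citep{skare}. The required data size is studied by \citet{cd} for importance sampling, and by \citet{bp} and \citet{shin} for the selection of a single point. Estimated sampling densities have mainly been studied for numerical integration \citep{dp,akw}. \citet{heidari} give an upper bound for a sampler that reweights the data by a fitted Gaussian mixture. For mixtures with a fixed number of components, \citet{doss} show that the minimax rate for estimating $f$ in Hellinger distance is $\sqrt{q/N}$. This gives no lower bound for subsampling, because the law of a subsample averages over the estimation error, and the errors may cancel. We are not aware of an earlier minimax rate for subsampling from an unknown mixture.

In this paper, we determine how much cancellation is possible for Gaussian location mixtures. The answer depends on the dimension. When $N$ is polynomial in $q$, cancellation gains only a constant factor, and fitting a mixture and reweighting is optimal among all methods. When $q$ is a power of $\log N$, a bias correction gains a power of $N$, which we identify. When $q$ is at most about $\log N$, the error can be made smaller than every power of $1/N$. The next section states these results.

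\section{Assumptions and Main Results}\label{sec-results}

Let $\phi$ be the standard normal p.d.f.\ on $\mathbb{R}^q$ and let $|\cdot|$ be the Euclidean norm. The constants $R>0$ and $B\ge1$ are fixed throughout.

\begin{assumption}[Data Distribution]\label{a-data}
The data are i.i.d.\ with p.d.f.\ $f(x)=\int\phi(x-\mu)\,d\pi(\mu)$, where $\pi$ is an unknown probability measure on $\{|\mu|\le R\}$ with at most $k$ atoms, $k\ge2$. We denote this class by $\F_k$. For $k=\infty$, any probability measure on the ball is allowed.
\end{assumption}

\begin{assumption}[Target Distribution]\label{a-target}
The target p.d.f.\ is known and satisfies $g\le B\phi$.
\end{assumption}

The components need not be separated, and their weights may be arbitrarily small. Assumption~\ref{a-target} makes the target overlap the data. It covers $\phi$ and its restriction to any set of probability at least $1/B$. For fixed $q$ it also covers the uniform distribution on a bounded region, which is the usual target in diversity subsampling.

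A \emph{subsampling rule} is any randomized procedure that looks at the data and returns distinct indices $I_1,\dots,I_n$. It may depend on $g$, $k$ and $R$, and its computing time is unrestricted. Put $Z_j=X_{I_j}$. For a given target, the minimax error is
\[
\Risk_k(N,n,q)=\inf_{\text{rules}}\ \sup_{f\in\F_k}\ \mathrm{TV}\big(\mathrm{Law}(Z_1,\dots,Z_n),\,g^{\otimes n}\big),
\]
where TV is the total variation distance. As in \citet{shang}, the law includes the randomness of the data. The supremum of the pointwise relative error studied there is at least the total variation distance, so our lower bounds apply to it as well.

We run g-DS as follows. A mixture $\hat f$ is fitted to the first half of the data. Each point of the second half receives the \emph{key} $E_i/\omega(X_i)$, where $\omega=g/\hat f$ and the $E_i$ are i.i.d. The $n$ points with the smallest keys are returned in increasing order of key. With \emph{exponential keys} the $E_i$ are standard exponential, and this is exactly Step 2. With \emph{uniform keys} they are uniform on $[0,1]$, as in \citet{ohlsson}.

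Assumptions~\ref{a-data} and~\ref{a-target} are in force in the three theorems below. The lower bounds hold for every such target.

\begin{theorem}[High dimension]\label{t-high}
Fix $2\le k<\infty$ and $K\ge1$. There are positive constants $c,C,q_0$, depending only on $k,K,R,B$, such that for all $q\ge q_0$, $q\le N\le q^K$ and $1\le n\le N$,
\[
c\min\Big\{1,\sqrt{\frac{nq}{N}}\Big\}\ \le\ \Risk_k(N,n,q)\ \le\ C\min\Big\{1,\sqrt{\frac{nq}{N}}\Big\}.
\]
For $n\le N/q$, the upper bound is attained by g-DS with uniform keys and the fit of Lemma~\ref{l-fit}. If also $n^2\le Nq$, it is attained with exponential keys too.
\end{theorem}

\begin{theorem}[Every dimension]\label{t-all}
Fix $2\le k<\infty$ and $n$. Let $N\to\infty$, and let $q=q_N\le N$ satisfy $\log q/\log\log N\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then, with the convention $1/\infty=0$,
\[
\Risk_k(N,n,q)=\sqrt{\frac qN}\;N^{-\frac{1}{2(\gamma-1)}+o(1)}.
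\]
\item[(b)] If $\gamma\le1$, and in particular if $q$ is fixed, then $\Risk_k(N,n,q)=O(N^{-A})$ for every $A>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Any number of components]\label{t-many}
Fix $n$ and $K\ge1$. Let $q\to\infty$ with $q\le N\le q^K$, and let $k=k_N\in\{2,3,\dots,\infty\}$ be arbitrary. Then
\[
\Risk_k(N,n,q)=N^{o(1)}\min\Big\{\Big(\frac{kq}{N}\Big)^{1/2},\Big(\frac qN\Big)^{1/4}\Big\}.
\]
This rate is attained by g-DS with a minimum distance fit and either kind of key.
\end{theorem}

The proofs are in Appendices~\ref{app-high}, \ref{app-all} and~\ref{app-many}.

\begin{remark}
In the range of Theorem~\ref{t-high}, an asymptotically i.i.d.\ target subsample can be selected if and only if $n=o(N/q)$. If $f$ were known, $n=N^{1-\eta}$ would be possible for every $\eta>0$, by Lemma~\ref{l-keys} with $\hat f=f$. For fixed $n$, the minimax error equals the estimation rate $\sqrt{q/N}$. The estimation error therefore enters at first order, whereas in the model of \citet{shang} its random part enters only through its square.
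\end{remark}

\begin{remark}
The second component is what makes the problem hard. Suppose that $k=1$, $n$ is fixed and $q\le N^{1-\eta}$ with $0<\eta<1$. Cut the data into blocks of size $N_1=\lceil N^{1-\eta}\rceil$. Given the mean $\bar X$ of a block, its first point has the known p.d.f.\ $f_*$ of $\mathcal N(\bar X,(1-1/N_1)I)$. Accept this point with probability $\min\{1,N^{-\eta/2}g/f_*\}$. For $Z\sim g$ independent of $\bar X$, each moment of $g(Z)/f_*(Z)$ is bounded for large $N$, because $q\le N_1$. Hence the first $n$ accepted points have error $O(N^{-A})$ for every $A$.
\end{remark}

\begin{remark}
The exponent in Theorem~\ref{t-all} has a simple origin. Let $j$ be the largest degree for which the polynomials in $q$ variables form a space of dimension at most $N$. With $N$ points, one can remove the effect of the Hermite components of $(f-\hat f)/\phi$ up to about degree $j$, and no further. The remaining components have size about $\sqrt{q/N}/\sqrt{j!}$. When $q=(\log N)^\gamma$ with $\gamma>1$, we have $j!=N^{1/(\gamma-1)+o(1)}$. The corrected g-DS algorithm that achieves this rate is given in the proof of Proposition~\ref{p-upper}.
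\end{remark}

\section{Discussion}

For a fixed number of components, we have found the optimal polynomial rate of subsampling in every dimension $q\le N$. In high dimension, no modification of the weights or of the selection step can remove the effect of the estimation error. In fixed dimension, the bias, the variance and the $1/N$ term in the rate of \citet{shang} can all be removed to every polynomial order.

The lower bounds extend at once to larger models, such as mixtures with unknown covariances. The upper bounds use the known covariance and a split of the data, and we do not claim that our fits can be computed in time polynomial in $q$. We have not determined the exact superpolynomial rate in Theorem~\ref{t-all}(b), or the dependence on a growing $n$ when $q$ is a power of $\log N$.

\appendix
\section{Proof of Theorem~\ref{t-high}}\label{app-high}

We begin with notation and three lemmas. Put $e_\mu(x)=\exp(\ip{\mu}{x}-|\mu|^2/2)$, so that $f=\phi\rho$ with $\rho=\int e_\mu\,d\pi(\mu)$. Similarly, $\hat f=\phi\hat\rho$. For functions on $\mathbb{R}^q$, $\|\cdot\|_m$ is the norm of $L^m(\phi)$ and $\ip{\cdot}{\cdot}_\phi$ is the inner product of $L^2(\phi)$. The orthogonal projection onto polynomials of degree at most $j$ is $\Pi_j$. For a function $\psi$ on $\mathbb{R}$ and a unit vector $u$, put $\psi_u(x)=\psi(\ip ux)$. We write $E_0$ for expectation when the data are i.i.d.\ from $\phi$. Positive constants $c,C$ depend only on the quantities held fixed, and $C_m$ may also depend on a fixed $m\ge2$.

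We use the following standard facts; see \citet{odonnell} for hypercontractivity and Hermite expansions.
\begin{itemize}
\item[(F1)] Every mixture in $\F_\infty$ satisfies $\|\rho\|_m+\|1/\rho\|_m\le C_m$. This follows from Jensen's inequality and the moments of $e_\mu^{\pm1}$.
\item[(F2)] For a polynomial of degree at most $j$ in independent standard normal variables, or in independent uniform signs, the $L^m$ norm is at most $(m-1)^{j/2}$ times the $L^2$ norm.
\item[(F3)] The $L^m$ norm of a sum of $N$ centered i.i.d.\ variables is at most $C_m\sqrt N$ times that of one term (the Marcinkiewicz--Zygmund inequality).
\item[(F4)] If $\psi$ has orthonormal Hermite coefficients $c_s$, then $\ip{\psi_u}{\psi_{u'}}_\phi=\sum_s c_s^2\ip{u}{u'}^s$. For a signed measure $\lambda$ on the ball, the degree $s$ Hermite component of $\int e_\mu\,d\lambda$ has $L^2$ norm $\|\int\mu^{\otimes s}d\lambda\|_F/\sqrt{s!}$, where $\|\cdot\|_F$ is the Frobenius norm.
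\end{itemize}

The first lemma follows the method of moments of \citet{wy} and \citet{doss}.

\begin{lemma}\label{l-fit}
Fix $k<\infty$ and let $\delta=\sqrt{(q+\log^2N)/N}$. There is a fit $\hat f\in\F_k$, computed from half of the data, with the following property. For every $f\in\F_k$, with probability at least $1-e^{-\log^2N}$,
\[
\|\rho-\hat\rho\|_m\le C_m\delta,\qquad
\|(I-\Pi_j)(\rho-\hat\rho)\|_m\le \frac{C_m^{\,j+1}\delta}{\sqrt{j!}}\qquad\text{for all } j\ge0,\ m\ge2 .
\]
\end{lemma}

\begin{proof}
Let $V$ be a $1/(4k)$-net of the unit sphere with at most $(1+8k)^q$ points, and let $H_s$ be the monic Hermite polynomial of degree $s$. For $v\in V$ and $1\le s<2k$, the variable $H_s(\ip v{X_1})$ has mean $\int\ip v\mu^s d\pi$ and variance at most $C$. Estimate each mean by the median of $\lceil C(q+\log^2N)\rceil$ block averages. By the Chebyshev and Hoeffding inequalities and a union bound, all the estimates are accurate to $C\delta$ with the stated probability. Let $\hat\pi$ be a probability measure on the ball with at most $k$ atoms that minimizes the largest discrepancy from these estimates. If there are too few points to form the blocks, then $\delta\ge c$ and any $\hat\pi$ satisfies the bounds below.

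Put $M_s=\int\mu^{\otimes s}d(\pi-\hat\pi)$ and $|M_s|=\sup_{|v|=1}|\ip{M_s}{v^{\otimes s}}|$. By Banach's theorem on symmetric tensors, $|M_s|$ is also the norm of $M_s$ as a multilinear form. For $s<2k$ we get $|M_s|\le C\delta+\frac{s}{4k}|M_s|$, so $|M_s|\le C\delta$.

For $s\ge2k$ and a unit vector $v$, interpolate $t\mapsto t^s$ at the projections $\ip v\mu$ of the at most $2k$ atoms of $\pi$ and $\hat\pi$. The divided differences are at most $(1+R)^s$ in absolute value. By Newton's formula, the interpolant has degree less than $2k$ and coefficients bounded by $C^s$. Hence $|M_s|\le C^s\delta$ for every $s\ge1$, while $M_0=0$.

The atoms span a space of dimension at most $2k$, so $\|M_s\|_F\le(2k)^{s/2}|M_s|$. By (F4) and (F2), the degree $s$ component of $\rho-\hat\rho$ has $L^m$ norm at most $C_m^s\delta/\sqrt{s!}$. Sum over $s>j$, using $s!\ge j!\,(s-j)!$. The first inequality is the case $j=0$.
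\end{proof}

\begin{lemma}\label{l-keys}
Fix $f,\hat f\in\F_\infty$, and let $\omega=g/\hat f$, $\nu=\int f\omega$ and $\tilde g=f\omega/\nu$. Then $c\le\nu\le C$. For $n\le N/2$, the law of the g-DS subsample differs from $\tilde g^{\otimes n}$ in total variation by at most $C_m n(n/N)^m$ with uniform keys, and by at most $Cn^{3/2}/N$ with exponential keys.
\end{lemma}

\begin{proof}
By (F1), $\nu=\int g\rho/\hat\rho\le C$. By Jensen's inequality, $\nu\ge(\int g\hat\rho/\rho)^{-1}\ge c$. Since $\omega\le B/\hat\rho$, each moment of $\omega$ is bounded under $f$ and under $\tilde g$.

Let $\tau_1\le\dots\le\tau_n$ be the smallest keys. For $t\le c$, a given key is at most $t$ with probability at least $\int f(1-e^{-t\omega})\ge\nu t/2$. The Chernoff bound gives $P(\tau_n>t)\le e^{-cNt}$ for $Cn/N\le t\le c$. Therefore
\begin{equation}\label{e-tau}
E\min\{\tau_n,1\}^m\le C_m(n/N)^m .
\end{equation}
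Condition on all the keys, and suppose $\tau_n\le1$. The selected points are then independent. The p.d.f.\ of $Z_j$ is proportional to $\tilde g\,1\{\tau_j\omega\le1\}$ with uniform keys, and to $\tilde g\,e^{-\tau_j\omega}$ with exponential keys.

In the first case, its total variation distance from $\tilde g$ is $P_{\tilde g}(\omega>1/\tau_j)\le C_m\tau_n^m$. In the second case, one minus its squared Hellinger affinity with $\tilde g$ equals $\mathrm{Var}_{\tilde g}(e^{-\tau_j\omega/2})/E_{\tilde g}e^{-\tau_j\omega}\le C\tau_n^2$. The conditional joint law is thus within $C_mn\tau_n^m$, respectively $C\sqrt n\,\tau_n$, of $\tilde g^{\otimes n}$. Now apply \eqref{e-tau}.
\end{proof}

The lower bound hides a small component in a random direction, and detects it with a function that is orthogonal to all polynomials of low degree. Hidden directions and this kind of orthogonality were used for statistical query lower bounds by \citet{dks}.

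\begin{lemma}\label{l-psi}
Fix an even integer $\ell\ge2$. Let $W\sim\mathcal N(0,1)$ and $e_R(s)=e^{Rs-R^2/2}$. There is an even function $\psi$, supported in $[-1,1]$ and with $|\psi|\le1/2$, such that
\[
E[\psi(W)W^s]=0\quad(0\le s<\ell),\qquad \beta:=E[\psi(W)e_R(W)]>0 .
\]
If $u,u'$ are independent uniform unit vectors in $\mathbb{R}^q$ and $t=\ip u{u'}$, then $|\ip{\psi_u}{\psi_{u'}}_\phi|\le t^\ell$, and
\begin{equation}\label{e-sphere}
E\big[|t|^se^{qt^2/8}\big]\le2(2s/q)^{s/2}\qquad(s=1,2,\dots).
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta\ge0$ be a nonzero smooth even function supported in $[-1,1]$. Let $\psi(s)$ be a small positive multiple of $e^{s^2/2}\vartheta^{(\ell)}(s)$. Integration by parts gives the orthogonality, and shows that $\beta$ is a positive multiple of $R^\ell\int\vartheta e_R$. The bound on the inner product follows from (F4). Finally,
\[
Et^{2s}=\frac{(2s-1)!!}{q(q+2)\cdots(q+2s-2)}\le\frac{(2s-1)!!}{q^s}.
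\]
Thus $Et^{2s}\le(2s/q)^s$ and $Ee^{qt^2/4}\le Ee^{W^2/4}=\sqrt2$. The Cauchy--Schwarz inequality gives \eqref{e-sphere}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-high}]
We may assume $n\le N/q$. For larger $n$ the upper bound is trivial, and the lower bound follows by keeping only the first $\lfloor N/q\rfloor$ selected points.

\proofpart{1}{The upper bound.}
Here $\delta^2\le Cq/N$. On the event of Lemma~\ref{l-fit}, (F1) gives
\[
\chi^2(\tilde g\,\|\,g)=\nu^{-2}\,\mathrm{Var}_g(\rho/\hat\rho)\le C\|(\rho-\hat\rho)/\hat\rho\|_2^2\le C\delta^2 .
\]
By Pinsker's inequality, $\mathrm{TV}(\tilde g^{\otimes n},g^{\otimes n})\le C\sqrt n\,\delta$. With uniform keys, Lemma~\ref{l-keys} adds at most $C_mNq^{-m}$, which is $O(1/N)$ for $m\ge2K$. With exponential keys it adds $Cn^{3/2}/N$, which is at most $C\sqrt{nq/N}$ if $n^2\le Nq$. The failure probability in Lemma~\ref{l-fit} is negligible.

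\proofpart{2}{A family of two-component mixtures.}
Fix an even $\ell\ge32K$ and take $\psi,\beta$ from Lemma~\ref{l-psi}. Let $w=c_0\sqrt{q/N}$, where the constant $c_0\le1/2$ is small in terms of $R$ and $\beta$. Note that $\sqrt n\,w\le c_0$.

For a unit vector $u$, put mass $w$ at $Ru$ and mass $1-w$ at $-Rwu/(1-w)$. The mixture has the form $\phi\,r_u$, for a function $r$ on $\mathbb{R}$ that does not depend on $u$. Along $u$, the mixing measure has mean zero, and its moment of order $s\ge2$ is at most $2wR^s$ in absolute value. By (F4),
\begin{equation}\label{e-overlap}
0<\ip{r_u}{r_{u'}}_\phi\le1+Cw^2t^2\le e^{qt^2/(8N)} .
\end{equation}
On $[-1,1]$ we have $r(s)=1+w(e_R(s)-1-Rs)+O(w^2)\ge1/2$. Define $T=\psi/r$. Then $|T|\le1$, $|T-\psi|\le Cw$, and
\begin{equation}\label{e-bias}
b:=E\,T(W)=-\beta w+O(w^2).
\end{equation}

Fix any subsampling rule. Draw $u$ uniformly, draw the data from $\phi r_u$, and apply the rule. Given all of this, draw independent signs $\xi_1,\dots,\xi_n\in\{-1,1\}$ with means $T_u(Z_1),\dots,T_u(Z_n)$. Put $S=n^{-1/2}\sum_j\xi_j$. We show that $E\sin S$ is almost zero, whereas it would have order $\sqrt n\,w$ for a true sample from $g$.

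\proofpart{3}{No rule can bias the signs.}
For $D\subset\{1,\dots,N\}$ with $|D|=j\ge1$, let
\[
Y_D=E\Big[\prod_{i\in D}T_u(X_i)\,\Big|\,X_1,\dots,X_N\Big].
\]
Since $T_ur_u=\psi_u$, Bayes' formula, the Cauchy--Schwarz inequality, \eqref{e-overlap} and Lemma~\ref{l-psi} give
\[
E|Y_D|=E_0\Big|E_u\prod_{i\in D}\psi_u(X_i)\prod_{i\notin D}r_u(X_i)\Big|
\le\big(E[t^{\ell j}e^{qt^2/8}]\big)^{1/2}\le\sqrt2\,(2\ell j/q)^{\ell j/4}.
\]
Let $J=2\lceil\log N\rceil$. For large $q$ we have $2\ell J\le\sqrt q$. Hence $E|Y_D|\le\sqrt2\,q^{-\ell j/8}\le\sqrt2\,N^{-4j}$ for $j\le J$.

The selected indices are distinct, and they are independent of $u$ given the data. So a product of $j\le J$ distinct signs has expectation $EY_D$ for a random set $D$ of size $j$. Its absolute value is at most $\sum_{|D|=j}E|Y_D|\le\sqrt2\,N^{-3j}$.

Let $E_*$ denote expectation under independent uniform signs, and let $F$ be a polynomial of degree at most $J$ in the signs. Each coefficient of its multilinear expansion is at most $E_*|F|$ in absolute value. Therefore
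\begin{equation}\label{e-fool}
|EF-E_*F|\le E_*|F|\sum_{j=1}^J n^j\sqrt2\,N^{-3j}\le2N^{-2}E_*|F| .
\end{equation}
Let $P$ be the Taylor polynomial of $\sin$ of degree $J-1$, and put $F_\pm=P(S)\pm S^J/J!$. Then $F_-\le\sin S\le F_+$. By symmetry $E_*P(S)=0$, and for large $N$,
\[
E_*S^J/J!\le(J-1)!!/J!\le N^{-2}.
\]
In particular $E_*|F_\pm|\le2$. Applying \eqref{e-fool} to $F_\pm$ yields
\begin{equation}\label{e-planted}
|E\sin S|\le5N^{-2}.
\end{equation}

\proofpart{4}{A true target sample does bias the signs.}
Now replace $Z_1,\dots,Z_n$ by an i.i.d.\ sample from $g$, independent of $u$. Given $u$, the signs are i.i.d.\ with mean $b_u=\int gT_u$. The conditional mean of $\sin S$ is $\Phi(b_u)$, where
\[
\Phi(y)=\mathrm{Im}\big(\cos n^{-1/2}+\mathrm{i}\,y\sin n^{-1/2}\big)^n .
\]
We have $\Phi(0)=0$ and $\Phi'(0)\ge\sqrt n/3$. On $[-1,1]$ we have $|\Phi'|\le\sqrt n$ and $|\Phi''|\le n$. By \eqref{e-bias} and $\sqrt n\,w\le c_0$, it follows that $|\Phi(b)|\ge\beta\sqrt n\,w/6$ when $c_0$ is small.

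It remains to compare $b_u$ with $b$. The Hermite coefficients of $T$ of degree less than $\ell$ are those of $T-\psi$. So (F4) gives $|\ip{T_u-b}{T_{u'}-b}_\phi|\le Cw^2|t|+t^\ell$. Consequently,
\begin{align*}
E_u|b_u-b|&=\big\langle g/\phi,\ E_u[\sgn(b_u-b)(T_u-b)]\big\rangle_\phi\\
&\le\sqrt B\,\big(E[Cw^2|t|+t^\ell]\big)^{1/2}\le C(wq^{-1/4}+q^{-\ell/4}).
\end{align*}
This is $o(w)$ as $q\to\infty$, since $q^{-\ell/4}\le N^{-8}$. Thus $|E_u\Phi(b_u)|\ge\beta\sqrt n\,w/7$ for large $q$.

For each $u$, the conditional mean of $\sin S$ given the subsample is a function bounded by $1$. Comparing with \eqref{e-planted}, twice the worst-case error of the rule is at least $\beta\sqrt n\,w/7-5N^{-2}\ge c\sqrt{nq/N}$.
\end{proof}

\section{Proof of Theorem~\ref{t-all}}\label{app-all}

\begin{proof}[Proof of Theorem~\ref{t-all}]
Keeping only the first selected point, and selecting one point from each of $n$ disjoint parts of the data, gives
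\[
\Risk_k(N,1,q)\le\Risk_k(N,n,q)\le n\,\Risk_k(\lfloor N/n\rfloor,1,q).
\]
For $1<\gamma<\infty$, the claimed rate is $N^{-\gamma/(2\gamma-2)+o(1)}$. It follows from Proposition~\ref{p-upper}, and from Proposition~\ref{p-lower} applied with exponents increasing to $\gamma$. Part (b) follows from Proposition~\ref{p-upper} applied with exponents decreasing to $1$.

Let $\gamma=\infty$. Then $\delta^2\le Cq/N$, so for fixed $n$ Lemmas~\ref{l-fit} and~\ref{l-keys} give the upper bound $C\sqrt{q/N}$, as in Part 1 above. For the lower bound, pass to a subsequence along which $\log q/\log N$ converges. If the limit is positive, apply Theorem~\ref{t-high}. If it is zero, then $\sqrt q=N^{o(1)}$, and we apply Proposition~\ref{p-lower} with arbitrarily large exponents.
\end{proof}

The upper bound corrects the weight $g/\hat f$ by a truncated geometric series with independently estimated factors. Related series are used to estimate reciprocals by \citet{lyne}. Correcting a pilot estimate with a projection kernel is in the spirit of \citet{robins}.

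\begin{proposition}\label{p-upper}
Fix $k<\infty$ and $1<\gamma<\infty$. If $q\le(\log N)^{\gamma+o(1)}$, then $\Risk_k(N,1,q)\le N^{-\gamma/(2\gamma-2)+o(1)}$.
\end{proposition}

\begin{proof}
Fix $0<\eta<1/4$, a number $A>\gamma/(2\gamma-2)$ and an integer $L>2A$. Put
\[
j=\Big\lfloor\frac{(1-3\eta)\log N}{(\gamma-1)\log\log N}\Big\rfloor,\qquad p=\binom{q+j}{j}.
\]
Then $C^j=N^{o(1)}$ for every constant $C$, and
\begin{equation}\label{e-j}
p\le\big(e(q+j)/j\big)^j\le N^{1-3\eta+o(1)},\qquad j!=N^{(1-3\eta)/(\gamma-1)+o(1)} .
\end{equation}
Let $Q(x,y)$ be the kernel of $\Pi_j$. It is a polynomial of degree $2j$ with norm $\sqrt p$ in $L^2(\phi\otimes\phi)$. If $Y\sim f$, then $EQ(x,Y)=\Pi_j\rho(x)$.

\proofpart{1}{The corrected g-DS algorithm.}
Compute $\hat f$ from the first half of the data as in Lemma~\ref{l-fit}. Divide the second half into $\lfloor N^\eta\rfloor$ groups. Each group consists of one candidate $X$ and $L-1$ blocks of a common size $N_1\ge cN^{1-\eta}$. Within a group, compute
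\[
\hat\Delta_s=\frac1{\hat\rho(X)}\Big(\Pi_j\hat\rho(X)-\frac1{N_1}\sum_{Y\in\text{block }s}Q(X,Y)\Big),
\qquad
\Omega=\frac{g(X)}{\hat f(X)}\Big(1+\sum_{s=1}^{L-1}\hat\Delta_1\cdots\hat\Delta_s\Big).
\]
Let $\bar\Omega$ be $\Omega$ clipped to $[0,N^{\eta/2}]$. Accept the candidate with probability $\bar\Omega/N^{\eta/2}$. Return the first accepted candidate, or any data point if none is accepted.

\proofpart{2}{The mean weight.}
Condition on a fit for which the bounds of Lemma~\ref{l-fit} hold. Here $\delta=N^{-1/2+o(1)}$. Put
\[
\Delta=\frac{\Pi_j(\hat\rho-\rho)}{\hat\rho},\qquad h=\frac{(I-\Pi_j)(\rho-\hat\rho)}{\hat\rho},
\]
so that $\rho/\hat\rho=1-\Delta+h$. Given $X=x$, the $\hat\Delta_s$ are independent with mean $\Delta(x)$. Hence, as functions of $x$,
\[
f\cdot E[\Omega\mid X=x]=g\,(1-\Delta+h)\sum_{s=0}^{L-1}\Delta^s=g\Big(1-\Delta^L+h\sum_{s=0}^{L-1}\Delta^s\Big).
\]
By Lemma~\ref{l-fit} and (F1), $\|\Delta\|_m\le C_m\delta$ and $\|h\|_m\le N^{o(1)}\delta/\sqrt{j!}$. H\"older's inequality and $g\le B\phi$ give
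\begin{equation}\label{e-mean}
\int\big|f(x)E[\Omega\mid X=x]-g(x)\big|\,dx\le N^{o(1)}\delta/\sqrt{j!}+O(N^{-A}).
\end{equation}

\proofpart{3}{Clipping is negligible.}
By (F1) and (F2), the norm of $Q$ in $L^m(f\otimes f)$ is at most $C(2m-1)^j\sqrt p$. Apply (F3) conditionally on $X$, and then use (F1) and \eqref{e-j}. For every fixed $m$ this gives
\[
\big(E|\hat\Delta_s|^m\big)^{1/m}\le N^{o(1)}\big(\delta+\sqrt{p/N_1}\big)\le N^{-\eta+o(1)}.
\]
In particular, $E\Omega^2\le C$. We have $\Omega=\bar\Omega$ whenever all $|\hat\Delta_s|\le1/2$ and $g(X)/\hat f(X)\le N^{\eta/2}/2$. By Markov's inequality with large $m$, these conditions fail with probability $O(N^{-2A})$. Thus $E|\Omega-\bar\Omega|=O(N^{-A})$, and \eqref{e-mean} also holds for $\bar\Omega$.

The groups are i.i.d., and each accepts with probability $(1+o(1))N^{-\eta/2}$. So the probability that none accepts is at most $\exp(-N^{\eta/2}/2)$ for large $N$. Given that some group accepts, the output has p.d.f.\ proportional to $f(x)E[\bar\Omega\mid X=x]$. Normalization at most doubles the $L^1$ distance from $g$. By \eqref{e-j}, the total error, including the failure probability of the fit, is at most
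\[
N^{-\frac12-\frac{1-3\eta}{2(\gamma-1)}+o(1)}.
\]
Since $\eta$ is arbitrary, the proposition follows.
\end{proof}

For the lower bound, we differentiate the law of the selected point in the weight of a rare component. An accurate rule must make this derivative small. We then show that the contribution of the selected point to the derivative cannot be cancelled by the other points. This resembles the tracing arguments of \citet{dwork}. Polynomial dependence on a hidden parameter is also used, for a different selection problem, by \citet{kurennoy}.

\begin{proposition}\label{p-lower}
Fix $1<\gamma<\infty$. If $q\ge(\log N)^\gamma$, then $\Risk_2(N,1,q)\ge N^{-\gamma/(2\gamma-2)-o(1)}$.
\end{proposition}

\begin{proof}
Consider a rule with output $Z$ and worst-case error $\varepsilon$. Fix $\eta>0$ and a large $A$, and put
\[
\ell=\Big\lceil\frac{(1+\eta)\log N}{(\gamma-1)\log\log N}\Big\rceil,\qquad a=R/\sqrt q .
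\]
For large $N$ we have $\ell\le\log N\le q/2$, and
\begin{equation}\label{e-l}
(q/\ell)^\ell\ge N^{1+\eta},\qquad \ell^\ell=N^{(1+\eta)/(\gamma-1)+o(1)},\qquad C^\ell=N^{o(1)} .
\end{equation}
For $\sigma\in\{-1,1\}^q$, put $\zeta_\sigma=e_{a\sigma}-1$. Then $\phi\,(1+w\zeta_\sigma)\in\F_2$ for $0\le w\le1$.

\proofpart{1}{The derivative in $w$ is small.}
Fix $\sigma$ and a function $T$ on $\mathbb{R}^q$ with $|T|\le1$. The polynomial
\[
\Psi(w)=E_0\Big[T(Z)\prod_{i=1}^N\big(1+w\zeta_\sigma(X_i)\big)\Big]-\int gT
\]
satisfies $|\Psi|\le2\varepsilon$ on $[0,1]$. Under $E_0$, the $\zeta_\sigma(X_i)$ are independent and centered, with variance $e^{R^2}-1$. So for $s\ge1$ the coefficient of $w^s$ is at most $(CN)^{s/2}$ in absolute value.

Let $w_0=N^{-1/2-\eta}$. For a large enough fixed $L$, the terms of degree above $L$ contribute at most $N^{-A}$ on $[0,w_0]$. Every polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le Cw_0^{-1}\sup_{[0,w_0]}|P|$. Therefore
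\begin{equation}\label{e-deriv}
\Big|E_0\Big[T(Z)\sum_{i=1}^N\zeta_\sigma(X_i)\Big]\Big|=|\Psi'(0)|\le CN^{1/2+\eta}(\varepsilon+N^{-A}).
\end{equation}

\proofpart{2}{Averaging over the direction.}
Let $\sigma$ be uniform and independent of everything else. With $D$ ranging over the subsets of $\{1,\dots,q\}$ of size $\ell$, define
\[
T_\sigma(x)=\binom q\ell^{-1/2}\sum_D\prod_{d\in D}\sigma_d\,\sgn(x_d).
\]
For each $x$, (F2) gives $(E_\sigma|T_\sigma(x)|^m)^{1/m}\le(m-1)^{\ell/2}=N^{o(1)}$. Taking $m$ large, we see that $T_\sigma(Z)1\{|T_\sigma(Z)|>N^\eta\}$ has $L^2$ norm $O(N^{-A})$. The sum $\sum_i\zeta_\sigma(X_i)$ has $L^2$ norm at most $C\sqrt N$. Apply \eqref{e-deriv} to $N^{-\eta}T_\sigma1\{|T_\sigma|\le N^\eta\}$, average over $\sigma$, and bound the remainder by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{e-trace}
\Big|E_0\sum_{i=1}^N\Gamma(Z,X_i)\Big|\le CN^{1/2+2\eta}(\varepsilon+N^{-A}),
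\end{equation}
where
\[
\Gamma(x,y)=E_\sigma[T_\sigma(x)\zeta_\sigma(y)]
=e^{-R^2/2}\binom q\ell^{-1/2}\sum_D\prod_{d\in D}\sgn(x_d)\sinh(ay_d)\prod_{d\notin D}\cosh(ay_d).
\]

\proofpart{3}{The selected point dominates the sum.}
We always have $\Gamma(x,x)\ge0$. If at least half of the coordinates of $x$ satisfy $|x_d|\ge1/2$, then
\[
\Gamma(x,x)\ge e^{-R^2/2}\Big(\frac{eq}\ell\Big)^{-\ell/2}\Big(\frac q{2\ell}\Big)^{\ell}\Big(\frac a2\Big)^\ell
\ge G:=c^\ell a^\ell(q/\ell)^{\ell/2}.
\]
A standard normal variable exceeds $1/2$ in absolute value with probability greater than $0.6$. By Hoeffding's inequality, all $N$ data points satisfy the condition with probability at least $1-Ne^{-cq}=1-o(1)$. Hence $E_0\Gamma(Z,Z)\ge(1-o(1))G$.

Next fix $x$ and let $Y\sim\phi$. Given $|Y_1|,\dots,|Y_q|$, the variable $\Gamma(x,Y)$ is a centered polynomial of degree $\ell$ in the signs of the $Y_d$. Its conditional second moment is at most the average over $D$ of $U_D^2$, where
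\[
U_D=\prod_{d\in D}\sinh(a|Y_d|)\prod_{d\notin D}\cosh(aY_d).
\]
We have $E\sinh^m(a|Y_d|)\le(C_ma)^m$ and $E\cosh^m(aY_d)\le E\cosh(maY_d)=e^{m^2R^2/(2q)}$. So $U_D$ has $L^m$ norm at most $(C_ma)^\ell$. By (F2) and Jensen's inequality, the same bound holds for $\Gamma(x,Y)$, with a larger $C_m$. Now (F3) gives
\[
E_0\max_i\Big|\sum_{i'\ne i}\Gamma(X_i,X_{i'})\Big|\le N^{1/m+1/2}(C_ma)^\ell .
\]
If $m>2/\eta$, this is $o(G)$ by \eqref{e-l}.

Since $Z$ is one of the data points, the left side of \eqref{e-trace} is at least $(1-o(1))G$. Moreover, $G=(cR)^\ell\ell^{-\ell/2}$. By \eqref{e-l},
\[
\varepsilon+N^{-A}\ge N^{-\frac12-2\eta-\frac{1+\eta}{2(\gamma-1)}-o(1)} .
\]
Take $A$ large, and then let $\eta$ decrease to zero.
\end{proof}

\section{Proof of Theorem~\ref{t-many}}\label{app-many}

\begin{proof}[Proof of Theorem~\ref{t-many}]
Let $k_*=\min\{k,\lceil\sqrt{N/q}\,\rceil\}$. The minimum in the theorem is $\sqrt{k_*q/N}$ up to a constant factor. No constant in this proof depends on $k$.

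\proofpart{1}{The upper bound.}
Suppose $k>k_*$. Replace $\pi$ by the empirical measure of $k_*$ independent draws from it. This changes $\rho$ by at most $e^{R^2}/k_*$ in expected squared $L^2(\phi)$ norm. So in all cases every $f\in\F_k$ is within $L^1$ distance $C\sqrt{k_*q/N}$ of $\F_{k_*}$.

Discretizing the weights and the means gives a $1/N$-net of $\F_{k_*}$ in $L^1$ with $M$ elements, where $\log M\le Ck_*q\log N$. The minimum distance estimate over $M\ge2$ candidates has expected $L^1$ error at most three times the best approximation error plus $C\sqrt{(\log M)/N}$ \citep[Chapter 6]{dl}. Hence
\[
E\|\rho-\hat\rho\|_1\le C\sqrt{k_*q\log N/N}.
\]
By H\"older's inequality and (F1), for every $m$,
\[
\int|\tilde g-g|\le2\int|f\omega-g|\le2B\|(\rho-\hat\rho)/\hat\rho\|_1\le C_m\|\rho-\hat\rho\|_1^{1-1/m}.
\]
Lemma~\ref{l-keys} adds $O(1/N)$. Since $n$ is fixed and $m$ is arbitrary, the upper bound follows.

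\proofpart{2}{Many hidden directions.}
If $k_*<3$, the lower bound follows from Theorem~\ref{t-high} for $\F_2$. Otherwise let $\kappa=\lfloor(k_*-1)/2\rfloor$ and $w=c_0\sqrt{q/N}$ with $c_0$ small, so that $\kappa w\le1/2$. Fix an even $\ell\ge32K$, so that $q^{-\ell/4}\le N^{-8}$, and take $\psi,\beta$ from Lemma~\ref{l-psi}. Let $\zeta(s)=e^{-R^2/2}\cosh(Rs)-1$. Then $E[\psi(W)\zeta(W)]=\beta$ and $\ip{\zeta_u}{\zeta_{u'}}_\phi=\cosh(R^2t)-1\in[0,Ct^2]$.

For independent uniform unit vectors $u_1,\dots,u_\kappa$, put
\[
\rho=1+w\sum_{\alpha=1}^\kappa\zeta_{u_\alpha},\qquad T=\frac1\rho\sum_{\alpha=1}^\kappa\psi_{u_\alpha}.
\]
The mixture $\phi\rho$ has atoms at $0$ and at $\pm Ru_\alpha$, so it belongs to $\F_k$. Also $\rho\ge1/2$ and $|T|\le\kappa\le N$. Draw the data from $\phi\rho$, and let $Z$ be the first point selected by a rule with worst-case error $\varepsilon$.

\proofpart{3}{The mean of $T$ at the selected point.}
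Fix $\alpha$, write $u=u_\alpha$, and condition on the other directions. Put $\rho'=\rho-w\zeta_u\ge1/2$, and let $E'$ denote expectation for data from the p.d.f.\ $\phi\rho'$. For each $i$, Bayes' formula gives
\[
E\Big|E\Big[\frac{\psi_u}{\rho}(X_i)\,\Big|\,X_1,\dots,X_N\Big]\Big|
=E'\Big|E_u\Big[\frac{\psi_u}{\rho'}(X_i)\prod_{i'\ne i}\Big(1+w\frac{\zeta_u}{\rho'}(X_{i'})\Big)\Big]\Big| .
\]
Expand the product. The terms are orthogonal under $E'$, because $\zeta_u/\rho'$ has mean zero under $\phi\rho'$. Since $1/\rho'\le2$, a term with $s$ factors $\zeta_u$ has second moment at most
\[
2^{s+1}w^{2s}\big\|E_u[\psi_u\otimes\zeta_u^{\otimes s}]\big\|^2_{L^2(\phi^{\otimes(s+1)})}\le2E\big[t^\ell(Cw^2t^2)^s\big].
\]
By \eqref{e-sphere}, these second moments sum to at most $2E[t^\ell e^{CNw^2t^2}]\le Cq^{-\ell/2}$. Take square roots and sum over $i$ and $\alpha$. Since the selected index is independent of the directions given the data,
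\begin{equation}\label{e-many1}
|E\,T(Z)|\le C\kappa Nq^{-\ell/4}\le CN^{-6}.
\end{equation}

\proofpart{4}{The mean of $T$ under the target.}
On the support of $\psi_u$, we have $1/\rho=1/\rho'-w\zeta_u/(\rho')^2+O(w^2)$. By (F4) and \eqref{e-sphere},
\[
\|E_u\psi_u\|_2\le Cq^{-\ell/4},\qquad\|E_u[\psi_u\zeta_u]-\beta\|_2\le Cq^{-1/4}.
\]
By Jensen's inequality, $\int g/(\rho')^2\ge(\int g\rho')^{-2}\ge B^{-2}$. So for small $c_0$ and large $q$,
\begin{equation}\label{e-many2}
E\int gT\le-\kappa w\big(\beta B^{-2}-Cq^{-1/4}-Cw\big)+C\kappa q^{-\ell/4}\le-c\kappa w .
\end{equation}

\proofpart{5}{Clipping the test function.}
For fixed $x$, the $\psi_{u_\alpha}(x)$ are bounded and i.i.d. Let $X\sim\phi$ be independent of the directions. The Hoeffding and Chebyshev inequalities give
\[
P\big(|T(X)|>\sqrt\kappa\log N\big)\le2e^{-c\log^2N}+\kappa^2\|E_u\psi_u\|_2^2\le CN^{-14}.
\]
For $X\sim g$ this probability is at most $B$ times larger. For a data point it is at most $CN^{-7}$, by (F1) and the Cauchy--Schwarz inequality. For $Z$ it is therefore at most $CN^{-6}$.

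Clipping $T$ at $\pm\sqrt\kappa\log N$ thus changes the means in \eqref{e-many1} and \eqref{e-many2} by $O(N^{-5})$. We conclude that $2\varepsilon\sqrt\kappa\log N\ge c\kappa w-O(N^{-5})$, which gives $\varepsilon\ge c\sqrt{k_*q/N}/\log N$.
\end{proof}

\end{document}
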